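# Gabor filters and stable priors in very deep Bayesian linear convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior of a deep linear convolutional network is a Gaussian mixture, whose covariance is built by alternating Wishart resampling with averaging over translations. We determine what many rounds of this procedure produce on a large image. We consider i.i.d. Gaussian weights, $C\to\infty$ channels, a fixed mask in dimension $d$, and depth $L\sim\gamma^{-2}dC\log C$ with $0<\gamma<1$. We prove that: (i) the impulse response of the convolutional layers is asymptotically a sum of Gabor filters, with independent uniform frequencies, Gaussian centres, an explicit common width and Poisson–Dirichlet energies; (ii) with an explicit normalization, the prior over the outputs converges to a harmonizable stable law of index $2\gamma$; (iii) the posterior predictive converges to that of a Gaussian process whose spectral measure has a $\gamma$-stable completely random prior. Depth and weight sharing thus generate sparse spectra and power-law tails from light-tailed weights.

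## 1. Introduction

At fixed depth, a convolutional network with many channels and Gaussian weights is close to a Gaussian process (Novak et al., 2019; Garriga-Alonso et al., 2019). For convolutional deep linear networks (C-DLNs), Bassetti et al. (2025) found the exact prior at finite width. It is a Gaussian mixture, in which pairs of input sites are weighted by a random matrix $\mathcal T(Q_1,\dots,Q_L)$ depending on one Wishart matrix per layer.

Two features separate this formula from its fully connected counterpart. The Wishart matrices are as large as the input, and each of them is followed by an average over the translations in the mask. These operations compete. Repeated Wishart resampling drives a covariance towards rank one, whereas repeated averaging drives it towards stationarity.

We ask which prior comes out of this competition when the network is very deep and the image is large. A fully connected network with one output gives no hint, because its mixing variable is a scalar: at every depth, its prior is a fixed Gaussian times a random amplitude. The convolutional answer turns out to be of a different kind.

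### 1.1 Informal statement of the results

Suppose that $L/(dC\log C)$ tends to a finite limit larger than one.

*Take-home message 1: A very deep stack of random convolutions is a sparse bank of Gabor filters.*

A bounded number of plane waves with Gaussian envelopes carry all but an arbitrarily small part of the energy of the impulse response. We find their width and the joint limit law of their energies, frequencies and positions (**Proposition 1**).

*Take-home message 2: Gaussian weights give a stable prior, and depth sets its index.*

The outputs converge to a symmetric stable vector of index $\lim 2\sqrt{dC\log C/L}$, which can be any number in $(0,2)$. The limit depends on the inputs through their cross-spectra, and not only through their Gram matrix (**Proposition 2**).

*Take-home message 3: The limiting posterior learns the spectrum of its kernel.*

The labels reweight the positions and masses of the atoms of a random spectral measure (**Proposition 3**). In an explicit example the predictor behaves like a median, while the fully connected predictor is an average.

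### 1.2 Related work

For fully connected networks with depth proportional to width, norms are log-normal (Hanin and Nica, 2020) and covariances follow a diffusion (Li et al., 2022). Bassetti, Ladelli and Rotondo (2024) obtained this limit for linear networks with several outputs from the Wishart representation; theirs is the closest result to ours. Seleznova (2026) finds a critical depth for linear recurrences, where weights are shared across layers.

For convolutional networks of fixed depth, recent work covers large deviations (Bassetti, De Palma and Ladelli, 2026), non-Gaussian weights (Bassetti and De Palma, 2026), and kernel renormalization through a Wishart ansatz (Baglioni et al., 2026). Aitchison (2020) gives recursions for the variance of the kernel. Xiao et al. (2018) study large depth after the number of channels has been sent to infinity. Luo et al. (2016) showed that the averaged receptive field is Gaussian, with width of order $\sqrt L$. We know of no earlier limit law for the prior or the impulse response at the depths considered here.

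Stable limits of neural networks go back to Neal (1996), and Bracale et al. (2021) treat the convolutional case. There the heavy tails are put into the weights. Saxe et al. (2011) explained the frequency selectivity of one random convolutional layer with pooling. Hadji and Wildes (2020) argued that the architecture favours oriented band-pass filters in trained networks.

The passage from log-normal variables to Poisson and stable limits is the mechanism of the random energy model (Derrida, 1981; Bovier et al., 2002; Ben Arous et al., 2005), in which the summands are independent. Parabolic shapes of high peaks are classical for smooth Gaussian processes (Leadbetter et al., 1983). Our field is the logarithmic norm of a matrix product that depends on a frequency. It is neither Gaussian nor independent across frequencies, and most of the proof concerns this dependence. We use the perturbed test function method (Kushner, 1984) and the Fourier approach to local limit theorems (Stone, 1965).

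## 2. Problem setting

### 2.1 Convolutional deep linear networks

Fix $d\ge1$, an odd integer $M\ge3$, and the mask $\mathcal M=\{-\lfloor M/2\rfloor,\dots,\lfloor M/2\rfloor\}^d$. An input $\mathbf x$ is a real array indexed by the torus $\mathbb Z_N^d$. The pre-activations $h^{(t)}_j\in\mathbb R^C$ and the output $S$ are

$$
h^{(1)}_j=\frac1{\sqrt{M^d}}\sum_{m\in\mathcal M}W^{(0)}_m\mathbf x_{j+m},\qquad
h^{(t+1)}_j=\frac1{\sqrt{M^dC}}\sum_{m\in\mathcal M}W^{(t)}_mh^{(t)}_{j+m},\qquad
S=\frac{\sum_jW^{(L)}_j\cdot h^{(L)}_j}{\sqrt{\lambda^*CN^d}}. \tag{1}
$$

All weights are independent standard Gaussians. By linearity, the factor $\lambda^*$ is equivalent to layer precisions with product $\lambda_0\cdots\lambda_L=\lambda^*$. For $d=1$, this is the C-DLN of Bassetti et al. (2025) with one input channel and equal widths.

The *impulse response* $H:\mathbb Z^d\to\mathbb R^C$ is defined by

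$$
\hat H(k):=\sum_jH(j)e^{ij\cdot k}=\hat W^{(L-1)}(k)\cdots\hat W^{(0)}(k),\qquad
\hat W^{(t)}(k):=\frac1{\sqrt{M^dC}}\sum_{m\in\mathcal M}e^{im\cdot k}W^{(t)}_m. \tag{2}
$$

It does not depend on $N$. It satisfies $h^{(L)}_j=\sqrt C\sum_{j'}H(j')\mathbf x_{j+j'}$ and $\mathbf E\|H\|_2^2=1$, where $\|H\|_2^2=\sum_j\|H(j)\|^2$. Since $H$ is real, it suffices to consider frequencies in $\mathbb H=[0,\pi]\times[-\pi,\pi]^{d-1}$.

### 2.2 Asymptotic regime

Throughout the paper,

$$
C\to\infty,\qquad \frac{dC\log C}{L}\to\gamma^2,\qquad 0<\gamma<1. \tag{3}
$$

Set $\tau=L/C$ and $\ell=\sqrt{L(M^2-1)/12}$, and define

$$
\gamma_C=\sqrt{\frac{\log(\ell^{2d}/\tau)}{\tau}},\qquad
\kappa=\frac{(4\pi\gamma)^{d/2}}{2\gamma\sqrt{2\pi}},\qquad
a_C=\frac{2\kappa^{1/\gamma}}{(4\pi)^{d/2}\sqrt\tau}\,e^{-(1-\gamma_C)^2\tau/2}. \tag{4}
$$

By (3), $\gamma_C\to\gamma$.

### 2.3 Bayesian setting

There are a fixed number $P$ of training inputs $\mathbf x^1,\dots,\mathbf x^P$ and a test input $\mathbf x^0$, with outputs $\mathbf S=(S^0,\dots,S^P)$. The labels $\mathbf y=(y^1,\dots,y^P)$ are the training outputs plus independent $\mathcal N(0,\beta^{-1})$ errors.

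Write $\hat{\mathbf x}(k)=N^{-d/2}\sum_j\mathbf x_je^{ij\cdot k}$. For the results on the outputs, we assume that $N/\ell\to\infty$ and that the smoothed cross-periodograms converge. Precisely, there is a continuous matrix function $\Omega$ such that, for every $\chi\in C_c(\mathbb R^d)$ and uniformly in $k_0$,

$$
\Big(\frac{2\pi\ell}N\Big)^d\sum_{k\in\frac{2\pi}N\mathbb Z^d}\chi\big(\ell(k-k_0)\big)\,
\mathrm{Re}\big(\hat{\mathbf x}^\mu(k)\overline{\hat{\mathbf x}^\nu(k)}\big)\longrightarrow\Omega_{\mu\nu}(k_0)\int\chi. \tag{5}
$$

For example, (5) holds if each $\hat{\mathbf x}^\mu$ is the restriction of a fixed continuous function. This includes fixed finite patterns multiplied by $N^{d/2}$.

## 3. Results

All limits are expressed through three independent sequences:

- $w^*_r=T_r^{-1/\gamma}$, where $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$;
- $k^*_r$, i.i.d. and uniform on $\mathbb H$;
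- $\mathbf c^*_r$, i.i.d. with law $\mathcal N(0,(2\gamma)^{-1}I_d)$.

### 3.1 Gabor decomposition of the impulse response

The Gabor filter with frequency $k$, centre $\ell\mathbf c$ and width $\ell$ is

$$
g_{k,\mathbf c}(j)=(\pi\ell^2)^{-d/4}\exp\Big(-\frac{|j-\ell\mathbf c|^2}{2\ell^2}-ik\cdot j\Big),\qquad j\in\mathbb Z^d.
$$

**Proposition 1 (Gabor decomposition).** *Assume (3). There are random numbers $w_1\ge w_2\ge\cdots\ge0$, frequencies $k_r\in\mathbb H$, centres $\mathbf c_r\in\mathbb R^d$ and unit vectors $\mathbf v_r\in\mathbb C^C$, all functions of $H$, such that for every $\varepsilon>0$*

$$
\lim_{J\to\infty}\limsup_{C\to\infty}\mathbf P\Big(\Big\|\frac H{\sqrt{a_C}}-\sum_{r\le J}\sqrt{2w_r}\,\mathrm{Re}\big(\mathbf v_r\,g_{k_r,\mathbf c_r}\big)\Big\|_2>\varepsilon\Big)=0. \tag{6}
$$

*Moreover, for every $J$, jointly in law,*

$$
(w_r,k_r,\mathbf c_r)_{r\le J}\to(w_r^*,k_r^*,\mathbf c_r^*)_{r\le J},\qquad \|H\|_2^2/a_C\to\sum_{r\ge1}w_r^*.
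$$

In particular, the energy fractions $a_Cw_r/\|H\|_2^2$ converge to the Poisson–Dirichlet law $\mathrm{PD}(\gamma,0)$ of Pitman and Yor (1997).

**Remark 1.** Averaging over the weights hides this structure, since $\mathbf E\|\hat H(k)\|^2=1$ at every real frequency. The typical energy is of order $a_C\to0$, so the average is carried by rare networks.

### 3.2 Stable limit of the prior over the outputs

Given the convolutional weights, $\mathbf S$ is a centred Gaussian vector. By Parseval's identity its covariance is

$$
\mathcal K_{\mu\nu}=\frac1{\lambda^*N^d}\sum_{k\in\frac{2\pi}N\mathbb Z_N^d}\|\hat H(k)\|^2\,\mathrm{Re}\big(\hat{\mathbf x}^\mu(k)\overline{\hat{\mathbf x}^\nu(k)}\big). \tag{7}
$$

**Proposition 2 (stable prior).** *Assume (3), $N/\ell\to\infty$ and (5), and take $\lambda^*=a_C$. Then $\mathcal K$ converges in law to $\mathcal K^*=\sum_rw_r^*\,\Omega(k_r^*)$. For every $\bar{\mathbf s}\in\mathbb R^{P+1}$,*

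$$
\mathbf E\,e^{i\bar{\mathbf s}^\top\mathbf S}\longrightarrow
\exp\Big(-\frac{\Gamma(1-\gamma)}{2^\gamma}\int_{[-\pi,\pi]^d}\big(\bar{\mathbf s}^\top\Omega(k)\bar{\mathbf s}\big)^\gamma\frac{dk}{(2\pi)^d}\Big). \tag{8}
$$

For inputs $\mathbf x^\mu=N^{d/2}\delta_{j_\mu}$, the outputs are coefficients of the linear function that the network implements. The integrand is then $|\sum_\mu\bar s_\mu e^{ij_\mu\cdot k}|^{2\gamma}$. This defines the harmonizable symmetric stable field of index $2\gamma$ with uniform control measure (Samorodnitsky and Taqqu, 1994).

**Remark 2.** The choice $\lambda^*=a_C$ only fixes the overall scale. Spread evenly over the layers, it gives each weight the variance $1+\big((1-\gamma)^2/2+o(1)\big)/C$.

### 3.3 Posterior distribution in the case of squared error loss

Split a covariance matrix $\Sigma$ into test and training blocks $\Sigma_{00},\Sigma_{01},\Sigma_{11}$. Put $\Sigma_\beta=\Sigma_{11}+\beta^{-1}I_P$ and

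$$
\Phi_\beta(\Sigma)=\mathbf y^\top\Sigma_\beta^{-1}\mathbf y+\log\det(\beta\Sigma_\beta),\qquad
\mathcal N_\Sigma=\mathcal N\big(\Sigma_{01}\Sigma_\beta^{-1}\mathbf y,\ \Sigma_{00}-\Sigma_{01}\Sigma_\beta^{-1}\Sigma_{01}^\top\big).
$$

**Proposition 3 (posterior predictive).** *Under the assumptions of Proposition 2, for fixed $\mathbf y$ and $0<\beta<\infty$, the posterior law of $S^0$ converges weakly to*

$$
\frac{\mathbf E\big[e^{-\Phi_\beta(\mathcal K^*)/2}\,\mathcal N_{\mathcal K^*}\big]}{\mathbf E\big[e^{-\Phi_\beta(\mathcal K^*)/2}\big]}.
$$

**Remark 3.** Let $\varphi_0,\varphi_1,\varphi_2$ be nonzero, real, even, continuous functions on the frequency torus, with disjoint supports and the same distribution of values. Take $\hat{\mathbf x}^0=\varphi_0$ and $\hat{\mathbf x}^\mu=\varphi_0+\varphi_\mu$ for $\mu=1,2$. As $\beta\to\infty$, a fully connected linear network with one output predicts $(y^1+y^2)/3$, at every width and depth.

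In the limit (8), the variables $S^0$, $S^1-S^0$ and $S^2-S^0$ are i.i.d. stable. Let $p$ be their density, and $q$ its convolution with the noise ($q=p$ if $\beta=\infty$). The predictive mean is

$$
m(y^1,y^2)=\frac{\int t\,p(t)q(y^1-t)q(y^2-t)\,dt}{\int p(t)q(y^1-t)q(y^2-t)\,dt}.
$$

As $y\to\infty$, we have $m(y,0)\to0$ and $m(y,y)-y\to0$, in agreement with the median of $(0,y^1,y^2)$.

To see the first limit, divide both integrals by $q(y)$, and recall that $p$ and $q$ are even and asymptotic to a multiple of $|t|^{-1-2\gamma}$. Dominated convergence applies on $|t|\le y/2$, and the remaining range contributes $O(y^{-2\gamma})$. For the second limit, substitute $t\mapsto y-t$ first.

## 4. Discussion and conclusions

### 4.1 Connection with the Wishart representation

For $d=1$ and $\ell\ll N<C$, Propositions 2 and 3 give the limits of the exact mixtures in Propositions 5 and 7 of Bassetti et al. (2025). For finite patterns, the limiting prior weights the pair of sites $(j,j')$ by

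$$
\sum_rw_r^*\cos\big(k_r^*\cdot(j-j')\big).
$$

This matrix is stationary and is dominated by a few terms of rank two, so it reflects both of the competing operations. We reach it by conditioning on the convolutional weights. The identification therefore concerns the law of the outputs, and we make no claim about the matrix $\mathcal T$ itself.

### 4.2 Mechanism and scope

The proof makes the following picture rigorous. At a typical frequency, $\log\|\hat H\|^2$ is close to $\mathcal N(-\tau/2,\tau)$. High values decorrelate over a distance $1/\ell$, so about $\ell^d$ frequencies compete, however large the image is. This gives $\gamma^2\tau/2\approx d\log\ell$, which is (3).

Near a high value, the vectors at neighbouring frequencies stay aligned through the layers, and the logarithmic norm is a paraboloid of deterministic curvature. The same holds at complex frequencies. Analyticity then determines the phase as well, and produces a Gabor filter.

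We have not treated the endpoints $\gamma\in\{0,1\}$, several input channels, or nonlinear activations. Some of our error terms decay only as powers of $\log C$, so the results do not give accurate approximations at moderate widths.

## Appendix A. Proofs

### A.1 Preliminary facts

Constants $K,c>0$ may change from line to line. They may depend on $d,M,\gamma$ and on fixed parameters such as $n$ and $A$ below, but not on $C$, the layer or the frequencies. We always take $C$ large. The symbols $O_P(1)$ and $o_P(1)$ denote tightness and convergence to zero in probability. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with real inner product $\langle\cdot,\cdot\rangle$, while $z\cdot z'$ is complex bilinear.

We use three standard facts.

**(P1)** *Esseen's inequality.* A finite positive measure $\nu$ on $\mathbb R^n$ gives mass at most $K\int_{|\theta|\le1}|\hat\nu(\theta)|\,d\theta$ to every unit cube.

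**(P2)** *Local limits.* Let $\nu_C$ be finite positive measures on $\mathbb R^n\times\mathbb R^{n'}$, and let $\pi_0$ be a probability on $\mathbb R^{n'}$. Suppose that
$$\int\chi(\theta)\hat\nu_C(\theta,\vartheta)\,d\theta\to(2\pi)^{n/2}\chi(0)\hat\pi_0(\vartheta)$$
for all $\vartheta$ and all $\chi\in C_c(\mathbb R^n)$. Then $\nu_C\to(2\pi)^{-n/2}dh\otimes\pi_0$ against bounded, almost everywhere continuous functions that vanish for large $|h|$. To see this, multiply $\nu_C$ by a strictly positive integrable function of $h$ with compactly supported Fourier transform, and apply Lévy's continuity theorem.

**(P3)** *Wiener's theorem.* If $f\in L^1(\mathbb R^n)$ has a nowhere vanishing Fourier transform, $\varphi\in L^\infty(\mathbb R^n)$ and $f*\varphi=0$, then $\varphi=0$ almost everywhere.

**Scales.** Put

$$
\psi(s)=\frac{s(s-1)}2,\quad Z_t=e^{t\psi(\gamma_C)/C},\quad b=\Big(\gamma_C-\frac12\Big)\tau,\quad \Delta=e^{\sqrt\tau},\quad \eta=\frac{\log^2\tau}\tau.
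$$

Since $\tau\asymp\log C$, the number $\Delta$ exceeds every fixed power of $\tau$ and is smaller than every fixed positive power of $C$. By (4),

$$
e^{\tau\psi(s)-sb}=\ell^{-d}\sqrt\tau\,e^{-\tau\theta^2/2}\quad\text{for }s=\gamma_C+i\theta,\qquad
a_C=2\kappa^{1/\gamma}(4\pi\ell^2)^{-d/2}e^b. \tag{9}
$$

**Complex frequencies.** Let $\phi(k)=M^{-d}\sum_{m\in\mathcal M}e^{im\cdot k}$. For $z=x+iy\in\mathbb C^d$, define $v_0(z)=1$ and

$$
v_{t+1}(z)=\frac{\hat W^{(t)}(z/\ell)\,v_t(z)}{\sqrt{\phi(2iy/\ell)}},\qquad Y_t(z)=\|v_t(z)\|^2,\qquad X(z)=\log Y_L(z)-b.
$$

Let $\mathcal F_t$ be generated by $W^{(0)},\dots,W^{(t-1)}$. Note that $\overline{v_t(z)}=v_t(-\bar z)$, and that $\log\phi(z/\ell)=-z\cdot z/(2L)+O(|z|^4/L^2)$ for $|z|\le c\ell$.

The function $U(z)=\hat H(z/\ell)$ is entire. Hence $F=\log\|U\|^2-b$ is subharmonic, and uniformly for bounded $y$,

$$
F(z)=X(z)+2|y|^2+o(1),\qquad F\ge X, \tag{10}
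$$

with $F=X$ at real points. Define the overlaps

$$
\rho_t(z,z')=\frac{v_t(z)\cdot\overline{v_t(z')}}{\|v_t(z)\|\,\|v_t(z')\|},\qquad
\Upsilon(z,z')=\frac{\phi((z-\bar z')/\ell)}{\sqrt{\phi(2iy/\ell)\,\phi(2iy'/\ell)}},\qquad \delta=1-|\Upsilon|^2\in[0,1].
$$

Call $z,z'$ *distant* if $x-x'$ is at distance at least $\Delta$ from $2\pi\ell\mathbb Z^d$. For bounded $y,y'$,

$$
\delta=\frac{|z-z'|^2}L+O(L^{-3/2})\ \text{ if }|z-z'|\le K\Delta^2,\qquad
\delta\ge\frac{c\Delta^2}L\ \text{ if }z,z'\text{ are distant}. \tag{11}
$$

The first estimate follows from the expansion of $\log\phi$. The second follows from $\phi(2iy/\ell)\ge1$ and from $|\phi(k+iy/\ell)|\le1-c|k|^2+K|k|/\ell+K/\ell^2$ for $k\in[-\pi,\pi]^d$.

**Blocks.** Tile $\ell\mathbb H$ with congruent cubes of side between $\Delta^2$ and $2\Delta^2$. A *block* is the set of points of a tile at distance at least $\Delta$ from its boundary. The rest of $\ell\mathbb H$ is the *corridor*, and it meets $O(\ell^d/\Delta)$ unit lattice cubes.

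Given a fixed $A\ge0$, call $z$ *admissible* if $|y|\le A$ and $x$ is within $\Delta/2$ of a block. If $z,z'$ are admissible, then $z$ and $-\bar z'$ are distant. Points whose real parts lie in different blocks are also distant.

### A.2 Estimates through the layers

Fix points $z_1,\dots,z_n$ and complex exponents with $\mathrm{Re}\,s_j\ge0$ and $|s_j|\le K$. Write

$$
s=\sum_js_j,\qquad \Pi_t=\prod_jY_t(z_j)^{s_j},\qquad \omega_t=\max_{i,j}|\rho_t(z_i,-\bar z_j)|,
$$

$$
p_{ij}=p_{ij}(t)=1-|\rho_t(z_i,z_j)|^2,\qquad \tilde p_{ij}=p_{ij}+\delta(z_i,z_j)(1-p_{ij}).
$$

**Lemma 1.** *For $f\in C^3[0,1]$, with $f=1$ if $n=1$,*

$$
\mathbf E\big[\Pi_{t+1}f(p_{12}(t+1))\mid\mathcal F_t\big]
=\Pi_t\Big\{f(\tilde p_{12})+\frac{\mathcal Gf}C+O\Big(\|f\|_{C^3}\frac{C^{-1/2}+\omega_t^2}C\Big)\Big\}. \tag{12}
$$

*Here, with $f,f',f''$ evaluated at $\tilde p_{12}$,*

$$
\mathcal Gf=\Big(\psi(s)-\sum_{i<j}s_is_j\tilde p_{ij}\Big)f+\Big(\sum_js_j\sigma_j-\tilde p_{12}^2\Big)f'+\tilde p_{12}^2(1-\tilde p_{12})f'',
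$$

*where $\sigma_1=\sigma_2=-\tilde p_{12}(1-\tilde p_{12})$, and $\sigma_j=-\tilde p_{12}+O(\max_{i,l}\tilde p_{il}^2)$ for all $j$. Moreover, for every $z\in\mathbb C^d$ and $t\le L$,*

$$
\mathbf EY_t(z)^{\gamma_C}\le KZ_t. \tag{13}
$$

*Proof.* Condition on $\mathcal F_t$. The Gram matrix $G$ of the vectors $v_{t+1}(z_j)/\|v_t(z_j)\|$ is an average of $C$ independent copies of $(\xi_i\bar\xi_j)$. Here $\xi$ is a centred complex Gaussian vector with

$$
\mathbf E\xi_i\bar\xi_j=\Upsilon(z_i,z_j)\rho_t(z_i,z_j)=:\tilde\rho_{ij},\qquad|\mathbf E\xi_i\xi_j|\le\omega_t.
$$

Note that $\tilde p_{ij}=1-|\tilde\rho_{ij}|^2$. The error $\mathcal E=G-\tilde\rho$ is centred and has $r$-th moments $O(C^{-r/2})$. By Wick's formula,

$$
\mathbf E\,\mathcal E_{ij}\mathcal E_{kl}=C^{-1}\big(\tilde\rho_{il}\tilde\rho_{kj}+O(\omega_t^2)\big).
$$

Expand $\Psi(G)=f(1-q)\prod_jG_{jj}^{s_j}$, where $q=G_{12}G_{21}/(G_{11}G_{22})$, to second order at $\tilde\rho$. The segment from $\tilde\rho$ to $G$ consists of positive semidefinite matrices, so $q\in[0,1]$ along it. Since $\mathrm{Re}\,s_j\ge0$, the remainder is at most $K\|f\|_{C^3}(|\mathcal E|^3+|\mathcal E|^K)$. This gives (12) with $\mathcal Gf=\mathcal L\Psi(\tilde\rho)$, where $\mathcal L=\frac12\sum G_{il}G_{kj}\partial_{ij}\partial_{kl}$.

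Write $[f_1,f_2]=\mathcal L(f_1f_2)-f_1\mathcal Lf_2-f_2\mathcal Lf_1$. Where the entries do not vanish,

$$
\mathcal L\log G_{ij}=-\tfrac12,\qquad[\log G_{ij},\log G_{kl}]=\frac{G_{il}G_{kj}}{G_{ij}G_{kl}}.
$$

By the chain rule and continuity, at $\tilde\rho$ we get

$$
[\log G_{ii},\log G_{jj}]=1-\tilde p_{ij},\qquad\mathcal Lq=(1-q)^2,\qquad[q,q]=2q(1-q)^2,
$$

$$
\sigma_j:=[1-q,\log G_{jj}]=q\big(|\tilde\rho_{1j}|^2+|\tilde\rho_{2j}|^2\big)-2\,\mathrm{Re}(\tilde\rho_{21}\tilde\rho_{1j}\tilde\rho_{j2})
=-\tilde p_{12}(1-\tilde p_{1j}-\tilde p_{2j})-\mathsf d_j.
$$

Here $\mathsf d_j$ is the minor of $\tilde\rho$ on the indices $1,2,j$. View $\tilde\rho$ as a Gram matrix of unit vectors. Then $\mathsf d_j$ is $\tilde p_{12}$ times the squared distance of the $j$-th vector from the span of the first two, so $0\le\mathsf d_j\le\tilde p_{12}\tilde p_{1j}$. The formula for $\mathcal G$ follows from the product rule.

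For (13), the same expansion gives the one-layer factor $1+\psi(\gamma_C)(1+|\mathbf E\xi_1^2|^2)/C+O(C^{-3/2})$. It suffices to note that $\psi(\gamma_C)<0$ and $LC^{-3/2}\to0$. ∎

**Lemma 2.** *Let $\epsilon_t=\mathbf 1_{\{t<L/\Delta\}}+1/\Delta$. If $z,z'$ are distant and have bounded imaginary parts, then for $t\le L$*

$$
\mathbf E\big[|\Pi_t|\,|\rho_t(z,z')|^2\big]\le\epsilon_t\,\mathbf E|\Pi_t|+e^{-\tau^2}.
$$

*Proof.* Write $\rho_{t+1}=\Upsilon\rho_t+\iota_{t+1}$. In the notation of the previous proof, applied to $z,z'$, we have $\rho_{t+1}=G_{12}/\sqrt{G_{11}G_{22}}$. Thus $|\iota_{t+1}|\le K\min(|\mathcal E|,1)$ and $|\mathbf E[\iota_{t+1}\mid\mathcal F_t]|\le K/C$. By Bernstein's inequality, the centred version of $\iota_{t+1}$ is conditionally sub-Gaussian with variance proxy $K/C$.

Now $\rho_t=\Upsilon^t+\sum_{j=1}^t\Upsilon^{t-j}\iota_j$. By (11), the conditional means contribute at most $K/(C\delta)\le K\tau/\Delta^2$ to this sum. The martingale part has variance proxy $K\tau/\Delta^2$. For $t\ge L/\Delta$ we also have $|\Upsilon|^t\le e^{-c\Delta}$, and hence

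$$
\mathbf P(|\rho_t|^2>1/\Delta)\le Ke^{-c\Delta/\tau}.
$$

Lemma 1 gives $\mathbf E|\Pi_t|^2\le e^{K\tau}$, and the Cauchy–Schwarz inequality concludes. ∎

For admissible points, the error in (12) therefore has expectation $O(\|f\|_{C^3}\epsilon_t\mathbf E|\Pi_t|/C)$, where

$$
C^{-1}\sum_{t<L}\epsilon_t\le3\tau/\Delta. \tag{14}
$$

We omit the additive term $e^{-\tau^2}$ from now on. Its total contribution to each recursion below is $e^{-\tau^2+O(\tau)}$, while all the bounds we claim are at least $e^{-O(\tau)}$.

**Lemma 3.** *Let the points be admissible.*

*(a) Suppose that $\mathrm{Re}\,s=\gamma_C$ and all $|z_i-z_j|\le\log\tau$. Then $\bar p_t=\max_{i,j}p_{ij}(t)$ satisfies*

$$
\mathbf E|\Pi_t|\le KZ_t,\qquad\mathbf E\big[|\Pi_t|\bar p_t\big]\le KZ_t\eta,\qquad\mathbf E\big[|\Pi_t|\bar p_t^2\big]\le KZ_t\eta^{1+\gamma/2}.
$$

*(b) If $1\le|z_1-z_2|\le K\Delta^2$, then*

$$
\mathbf E\big(Y_L(z_1)Y_L(z_2)\big)^{\gamma_C/2}\le KZ_Le^{-c\min(|z_1-z_2|^2,\tau)}.
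$$

*Proof.* Write $p=p_{12}$, $\tilde p=\tilde p_{12}$ and $\psi=\psi(\gamma_C)$.

(a) First take $n=2$, $(s_1,s_2)=(\gamma_C,0)$ and $f(p)=(p+\eta)^{1+\gamma/2}$. Then $pf''\le\frac\gamma2f'$, $pf'\ge f-\eta f'$ and $\|f\|_{C^3}\le K\tau^2$. At $\tilde p$,

$$
\mathcal Gf-\psi f\le-\tilde pf'\Big(\tilde p+\Big(\gamma_C-\frac\gamma2\Big)(1-\tilde p)\Big)\le-\frac\gamma3f+\eta f'.
$$

By convexity and (11), $0\le f(\tilde p)-f(p)\le K\eta f'(\tilde p)/C$. Young's inequality gives $K\eta f'\le\frac\gamma{12}f+K'\eta^{1+\gamma/2}$. Using (13), the quantity $\mathsf a_t=\mathbf E[Y_t(z_1)^{\gamma_C}f(p(t))]$ therefore satisfies

$$
\mathsf a_{t+1}\le\Big(1+\frac{\psi-\gamma/4}C\Big)\mathsf a_t+\frac{KZ_t}C\big(\eta^{1+\gamma/2}+\tau^2\epsilon_t\big),\qquad\mathsf a_0=\eta^{1+\gamma/2}.
$$

By (14), $\mathsf a_t\le KZ_t\eta^{1+\gamma/2}$.

In general, $|\Pi_t|\le\sum_jY_t(z_j)^{\gamma_C}$. Also $\bar p_t\le4\max_ip_{ji}$ for each $j$, because $\sqrt{2p_{ij}}$ is the Hilbert–Schmidt distance between two rank-one projections. Hence $\mathbf E[|\Pi_t|\bar p_t^{1+\gamma/2}]\le KZ_t\eta^{1+\gamma/2}$. The three bounds follow from (13), Hölder's inequality and $\bar p_t\le1$.

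(b) Take $s_1=s_2=\gamma_C/2$ and $f(p)=1-c_0p$, with $c_0=\gamma^2/16$. Then

$$
\mathcal Gf\le(\psi-\gamma_C^2\tilde p/4)f+c_0\tilde p\le\psi f-c_0\tilde p.
$$

Since $f(\tilde p)=f(p)-c_0\delta(1-p)$ and $\delta(1-p)+p/C\ge\min(\delta,1/C)$,

$$
f(\tilde p)+\frac{\mathcal Gf}C\le\Big(1+\frac\psi C-\frac{c_0}2\min\Big(\delta,\frac1C\Big)\Big)f(p).
$$

Because $\frac12\le f\le1$, the error in (12) adds at most $K\epsilon_t/C$ to this factor after taking expectations. Iterate, and use (11) and (14). ∎

**Lemma 4.** *Let the points be admissible.*

*(a) If they are pairwise distant and $s_j=\gamma_C+i\theta_j$, then*

$$
\ell^{nd}\,\mathbf E\,e^{\sum_js_jX(z_j)}=\tau^{n/2}e^{-\tau|\theta|^2/2}+O(\tau^{1+n/2}/\Delta).
$$

*(b) Suppose that all $|z_i-z_j|\le\log\tau$ and $s=\gamma_C+i\theta$. Suppose also that $D=s^{-1}\sum_{i<j}s_is_j|z_i-z_j|^2$ has $\mathrm{Re}\,D\ge-K$. Then*

$$
\ell^d\,\mathbf E\,e^{\sum_js_jX(z_j)}=\sqrt\tau\,e^{-\tau\theta^2/2-D}+O(e_C(\theta)),
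$$

*where the function $e_C$ has integral $O(\tau^{-\gamma/3})$ over each bounded interval.*

*Proof.* (a) For $f=1$ we have $\mathcal G1=\sum_j\psi(s_j)+\sum_{i<j}s_is_j|\tilde\rho_{ij}|^2$. By Lemmas 1 and 2,

$$
\mathbf E\Pi_{t+1}=e^{\sum_j\psi(s_j)/C}\,\mathbf E\Pi_t+O(\epsilon_t\mathbf E|\Pi_t|/C).
$$

The case $\theta=0$ gives $\mathbf E|\Pi_t|\le KZ_t^n$. Since $\mathrm{Re}\,\psi(\gamma_C+i\theta)=\psi(\gamma_C)-\theta^2/2$, iteration gives $\mathbf E\Pi_L=e^{\tau\sum_j\psi(s_j)}+O(Z_L^n\tau/\Delta)$. Now apply (9).

(b) Introduce the corrector $\Lambda_t=s^{-1}\sum_{i<j}s_is_jp_{ij}$, and let $\tilde\Lambda_t$ be the same sum with $\tilde p_{ij}$. Lemma 1 gives $\mathcal G1=\psi(s)-s\tilde\Lambda_t$. Applied to $f(p)=p$ and the pair $(i,j)$, it gives $\mathcal Gf=(\psi(s)-s)\tilde p_{ij}+O(\max\tilde p^2)$.

For the test function $1-\Lambda$, the two terms $s\tilde\Lambda_t$ cancel. The main term in the braces of (12) becomes

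$$
(1+\psi(s)/C)(1-\tilde\Lambda_t)+O(\max\tilde p^2/C).
$$

By (11), $\max\tilde p\le\bar p_t+K/C$ and

$$
1-\tilde\Lambda_t=(1-\Lambda_t)(1-D/L)+O(\eta\bar p_t/C+L^{-3/2}).
$$

Lemma 3(a) then shows that $\mathsf b_t=\mathbf E[\Pi_t(1-\Lambda_t)]$ satisfies

$$
\mathsf b_{t+1}=e^{\psi(s)/C-D/L}\,\mathsf b_t+O\big(Z_t(\eta^{1+\gamma/2}+\epsilon_t)/C\big),\qquad\mathsf b_0=1.
$$

On iteration, the error made at layer $t$ is multiplied by at most $K(Z_L/Z_t)e^{-\theta^2(L-t)/(2C)}$. Also $|\mathbf E\Pi_L-\mathsf b_L|\le KZ_L\eta$. By (9) and (14), the claim holds with

$$
e_C(\theta)=\sqrt\tau\,\big(\eta^{1+\gamma/2}\min(\tau,\theta^{-2})+\eta\big).
$$

The integral of this function over a bounded interval is $O(\tau\eta^{1+\gamma/2}+\sqrt\tau\,\eta)=O(\tau^{-\gamma/3})$. ∎

### A.3 High values of the spectrum

The limits in this section hold along every sequence of points that satisfies the hypotheses. They are therefore uniform in those points.

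**Lemma 5.** *(a) For admissible, pairwise distant points and all real $h_j$,*

$$
\mathbf P\big(X(z_j)\ge h_j\text{ for all }j\big)\le K\ell^{-nd}e^{-\gamma_C\sum_jh_j}.
$$

*Moreover, $\ell^{nd}$ times the law of $(X(z_j))_j$ converges vaguely to $\prod_j(2\pi)^{-1/2}e^{-\gamma h_j}dh_j$.*

*(b) For admissible $z,z+u$ with real parts in the same block,*

$$
\mathbf P\big(X(z)\ge-A,\ X(z+u)\ge-A\big)\le K\ell^{-d}\big(e^{-c|u|^2}+\tau^{-\gamma/3}\mathbf 1_{\{|u|\le\log\tau\}}+e^{-c\tau}\big).
$$

*Proof.* Lemma 4(a) gives the Fourier transform of the joint law weighted by $\ell^{nd}e^{\gamma_C\sum_jh_j}$. By (P1), this weighted measure has uniformly bounded mass on unit cubes, and summing over cubes gives the tail bound. The vague limit follows from (P2).

For (b) with $|u|\le\log\tau$, apply the same tail argument to $(X(z)+X(z+u))/2$. Here Lemma 4(b) is used with $s_1=s_2=s/2$, so that $D=s|u|^2/4$.

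For $|u|>\log\tau$, Markov's inequality, Lemma 3(b) and (9) give the bound $K\ell^{-d}\sqrt\tau\,e^{-c\min(|u|^2,\tau)}$. The factor $\sqrt\tau$ is absorbed by decreasing $c$. ∎

For a unit lattice cube $I\subset\mathbb R^d$, let $X_I=\sup\{X(x+iy):x\in I,\ |y|\le A\}$. For a block $B$, let

$$
\mathcal H_A(B)=\{x+iy:\ x\in B,\ |y|\le A,\ X(x+iy)\ge-A\},\qquad\mathcal H_A=\bigcup_B\mathcal H_A(B).
$$

**Lemma 6.** *For fixed $A\ge0$ and $n\ge1$,*

$$
\mathbf P(X_I\ge h)\le K\ell^{-d}e^{-\gamma_Ch}\quad\text{for all }h\in\mathbb R\text{ and all }I\text{ within }\Delta/4\text{ of a block}, \tag{15}
$$

$$
\sum_{I\text{ meeting the corridor}}e^{X_I}=o_P(1), \tag{16}
$$

$$
\mathbf E\,\mathrm{vol}(\mathcal H_A)^n\le K. \tag{17}
$$

*Proof.* The function $(F-h+1)_+$ is subharmonic. If $X_I\ge h$, its integral over the $1$-neighbourhood of $I\times\{|y|\le A\}$ is therefore at least $c$. By (10) and Lemma 5(a), this integral has expectation at most $K\ell^{-d}e^{-\gamma_Ch}$. This proves (15).

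Similarly, $e^{\gamma_CF}$ is subharmonic, so (13) and (9) give $\mathbf Ee^{\gamma_CX_I}\le K\sqrt\tau\,\ell^{-d}$ for every $I$. Since $\gamma_C<1$, the sum in (16) has $\gamma_C$-th moment at most $K\sqrt\tau/\Delta\to0$.

For (17), intersect $\mathcal H_A$ with a translate of $\mathbb Z^{2d}$. Let $\mathsf n$ be the number of blocks represented in this intersection. Let $\mathsf r$ be the largest distance between two of its points over a common block, with $\mathsf r=0$ if there are none.

Lemma 5(a) bounds every factorial moment of $\mathsf n$. Summing $|u|^n$ times the bound of Lemma 5(b), over $O(\ell^d)$ points $z$ and over $|u|\le K\Delta^2$, bounds every moment of $\mathsf r$. The intersection has at most $\mathsf n(2\mathsf r+1)^{2d}$ points. Average over the translate and apply Jensen's inequality. ∎

Let $\zeta\in\mathbb C^d$ have density $(\gamma/\pi)^de^{-\gamma|\zeta|^2}$.

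**Lemma 7.** *Let $\mathrm{Re}\,z$ lie in a block, and let $|\mathrm{Im}\,z|\le A$. Conditionally on $X(z)\ge-A$, the process $u\mapsto X(z+u)-X(z)$ converges in law, locally uniformly on $\mathbb C^d$, to $2\langle\zeta,u\rangle-|u|^2$.*

*Proof.* Fix finitely many $u_j\in\mathbb C^d$ and $\vartheta_j\in\mathbb R$. In Lemma 4(b), give the point $z+u_j$ the exponent $i\vartheta_j$, and give $z$ the exponent $\gamma_C+i\theta-i\sum_j\vartheta_j$. Then

$$
D=i\sum_j\vartheta_j|u_j|^2+\frac{|\sum_j\vartheta_ju_j|^2}{\gamma_C+i\theta}.
$$

As $\theta\to0$ and $C\to\infty$, $e^{-D}$ tends to the characteristic function of $(2\langle\zeta,u_j\rangle-|u_j|^2)_j$.

Apply (P2) to the joint law of $X(z)$ and the increments, weighted by $\ell^de^{\gamma_CX(z)}$. By Lemma 5(a), large values of $X(z)$ are negligible and $\mathbf P(X(z)\ge-A)\asymp\ell^{-d}$. This gives conditional convergence of the finite-dimensional distributions.

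By (15), $\sup_{|u|\le R}X(z+u)$ is bounded above in conditional probability, for every $R$. Cauchy's estimates for $e^{-b/2}U(z+\cdot)$ do not depend on the dimension $C$. Together with (10), they show that $e^{X(z+\cdot)-X(z)}$ is tight in the locally uniform topology. Its limit is strictly positive, so the logarithms converge too. ∎

Let $e_1,\dots,e_{2d}$ be the standard real basis of $\mathbb C^d$. Define

$$
\zeta(z)=\frac14\sum_j\big(X(z+e_j)-X(z-e_j)\big)e_j,
$$

$$
\mathrm{err}_R(z)=\sup_{|u|\le R}\big|X(z+u)-X(z)-2\langle\zeta(z),u\rangle+|u|^2\big|.
$$

For each block $B$, let $x_B$ be the lexicographically first maximizer of $X$ on $B\subset\mathbb R^d$. Put $h_B=X(x_B)$ and $y_B=\mathrm{Im}\,\zeta(x_B)$.

**Lemma 8.** *Fix $A$, and call $B$ active if $\mathcal H_A(B)\ne\emptyset$. The number of active blocks is $O_P(1)$. Uniformly over the active blocks,*

$$
|h_B|+|y_B|+\sup_{z\in\mathcal H_A(B)}|z-x_B|=O_P(1),
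$$

*and, for every fixed $R$,*

$$
\sup_{|u|\le R}\big|X(x_B+u)-h_B-|y_B|^2+|u-iy_B|^2\big|=o_P(1). \tag{18}
$$

*Proof.* By (15), the expected number of active blocks is bounded. By (15) and (16), $X$ is bounded above by $O_P(1)$ on each fixed strip over $\ell\mathbb H$.

**Step 1.** We show that high points are surrounded by a positive volume of high points. At $z\in\mathcal H_A$, the subharmonic function $(F+A+1)_+$ is at least $1$. Its mean over the unit ball around $z$ is thus at least $1$. On that ball it is $O_P(1)$, and by (10) it vanishes unless $X\ge-A'$, for a constant $A'\ge A+1$.

By (16), with probability tending to one no point of this strip with $X\ge-A'$ lies over the corridor. Hence for each $\varepsilon>0$ there is $v>0$ such that, with probability at least $1-\varepsilon$ for large $C$,

$$
\mathrm{vol}\big(\mathcal H_{A'}(B)\cap\{z':|z'-z|\le1\}\big)\ge v\quad\text{for all }B\text{ and all }z\in\mathcal H_A(B). \tag{19}
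$$

**Step 2.** Let $R\ge1$ and $\varepsilon'>0$. By Lemmas 5(a) and 7, the expected volume of $\{z'\in\mathcal H_{A'}:\mathrm{err}_{R+1}(z')>\varepsilon'\}$ tends to zero. The expected volume of $\{z'\in\mathcal H_{A'}:|\zeta(z')|>T\}$ has an upper limit that tends to zero as $T\to\infty$.

If (19) holds and these two sets have total volume below $v$, then every $z\in\mathcal H_A$ is within distance $1$ of a point $z'\in\mathcal H_{A'}$ outside both. The paraboloid at $z'$ then gives $\zeta(z)=\zeta(z')+z'-z+O(\varepsilon')$ and $\mathrm{err}_R(z)\le KR\varepsilon'$. By Markov's inequality,

$$
\sup_{\mathcal H_A}|\zeta(\cdot)|=O_P(1),\qquad\sup_{\mathcal H_A}\mathrm{err}_R=o_P(1).
$$

**Step 3.** Suppose that (19) holds and some $\mathcal H_A(B)$ has diameter above $T+2$. Then the pairs of points of $\mathcal H_{A'}$ over a common block, at distance above $T$, have volume at least $v^2$. By Lemma 5(b), their expected volume is at most $K\int_{|u|>T}e^{-c|u|^2}du+o(1)$. Thus $\max_B\mathrm{diam}\,\mathcal H_A(B)=O_P(1)$.

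**Step 4.** If $z\in\mathcal H_A(B)$, Step 2 gives $h_B\ge X(\mathrm{Re}\,z)\ge-O_P(1)$. For a large constant $A''\ge A$, with probability close to one, we therefore have $x_B\in\mathcal H_{A''}(B)$ for all active $B$.

Steps 2 and 3, applied with $A''$, now give every claim once we know that $\mathrm{Re}\,\zeta(x_B)=o_P(1)$. By (16), with probability tending to one each such $x_B$ maximizes $X$ on the real ball of any fixed radius $R$ around it. Taking $u=\mathrm{Re}\,\zeta(x_B)$ gives $|\mathrm{Re}\,\zeta(x_B)|^2\le\mathrm{err}_R(x_B)$ whenever $|\zeta(x_B)|\le R$. This concludes the proof. ∎

**Lemma 9.** *The point process $\Xi_C=\sum_B\delta_{(x_B/\ell,\,y_B,\,h_B)}$ converges in law to the Poisson process on $\mathbb H\times\mathbb R^d\times\mathbb R$ with intensity*

$$
c_*e^{-\gamma h-\gamma|y|^2}\,dk\,dy\,dh,\qquad c_*=\frac{(\gamma/\pi)^d}{\sqrt{2\pi}}.
$$

*The convergence holds for the restriction to each set $\{h>-R\}$, in the weak topology of finite measures.*

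*Proof.* By Lemma 8 these restrictions are tight. By a diagonal argument, every subsequence has a further subsequence along which they converge to the restrictions of a point process $\Xi$, for all but countably many $R$. Let $\mathsf m_n$ be the $n$-th factorial moment measure of $\Xi$, in the coordinates $(k,y,\bar h)$ with $\bar h=h+|y|^2$.

**Step 1.** We compute a smoothed version of $\mathsf m_n$. For nonnegative $g_1,\dots,g_n\in C_c(\mathbb H\times\mathbb R^d\times\mathbb R)$, set

$$
\xi_B(g)=\int_{B\times\mathbb R^d}g\big(x/\ell,y,X(x+iy)\big)\,dx\,dy,\qquad
\Theta_C=\sum_{B_1,\dots,B_n\text{ distinct}}\ \prod_i\xi_{B_i}(g_i).
$$

The tuples that lie in distinct blocks fill a fraction $1-o(1)$ of $(\ell\mathbb H)^n$. By Lemma 5(a),

$$
\mathbf E\Theta_C\to\prod_i\frac1{\sqrt{2\pi}}\int g_i\,e^{-\gamma h}\,dk\,dy\,dh. \tag{20}
$$

On the other hand, Lemma 8 gives, uniformly over the blocks with $h_B>-R$,

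$$
\xi_B(g)=\mathcal Ag\big(x_B/\ell,y_B,h_B+|y_B|^2\big)+o_P(1),\qquad
\mathcal Ag(k,y,\bar h):=\int_{\mathbb C^d}g\big(k,y+\mathrm{Im}\,u,\bar h-|u|^2\big)\,du.
$$

The part of $\Theta_C$ that involves only these blocks therefore converges in law to the corresponding sum over $\Xi$. Again by Lemma 8, the probability that some other block contributes has an upper limit tending to zero as $R\to\infty$.

For a suitable $A$ we have $\Theta_C\le K\,\mathrm{vol}(\mathcal H_A)^n$, so $\Theta_C$ is bounded in $L^2$ by (17). We may thus take expectations, and then let $R\to\infty$ by monotone convergence. It follows that $\int\bigotimes_i\mathcal Ag_i\,d\mathsf m_n$ equals the right-hand side of (20).

**Step 2.** We remove the smoothing. Let $\varpi$ be the law of $(\mathrm{Im}\,\zeta,-|\zeta|^2)$, and let $\tilde{\mathsf m}_n=e^{\gamma\sum_i\bar h_i}\mathsf m_n$. Substituting $g_i=e^{\gamma h}\tilde g_i$, the conclusion of Step 1 reads

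$$
\tilde{\mathsf m}_n*\varpi^{\otimes n}=c_*^n\,\mathrm{Leb},
$$

where the convolution acts on the variables $(y_i,\bar h_i)$. By positivity, $\tilde{\mathsf m}_n$ has uniformly bounded mass on unit cubes. The law $\varpi$ has a density, and its characteristic function

$$
(1+i\theta/\gamma)^{-d}\exp\Big(-\frac{|\vartheta|^2}{4(\gamma+i\theta)}\Big)
$$

never vanishes.

Integrate $\tilde{\mathsf m}_n-c_*^n\mathrm{Leb}$ against a continuous function of the $k_i$, and convolve it with a compactly supported continuous function of the other variables. The result is a bounded function annihilated by $\varpi^{\otimes n}$, so it vanishes by (P3). Hence $\tilde{\mathsf m}_n=c_*^n\mathrm{Leb}$ for all $n$.

Thus $\Xi$ has the factorial moment measures of the stated Poisson process, and these determine its law. ∎

### A.4 Proofs of the main results

**Proof of Proposition 1.** Order the blocks by decreasing $h_B$. For the $r$-th block $B$, set

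$$
w_r=\kappa^{-1/\gamma}e^{h_B},\qquad k_r=x_B/\ell,\qquad\mathbf c_r=-y_B,\qquad\mathbf v_r=U(x_B)/\|U(x_B)\|.
$$

Beyond the last block, put $w_r=0$ and choose the other parameters arbitrarily. The intensity in Lemma 9 gives mass $\kappa e^{-\gamma h_0}$ to $\{h>h_0\}$, that is, mass $w_0^{-\gamma}$ to $\{w>w_0\}$. Under it, $k$ is uniform and $y$ is an independent $\mathcal N(0,(2\gamma)^{-1}I_d)$ vector. This proves the convergence of $(w_r,k_r,\mathbf c_r)_{r\le J}$.

**Step 1.** We identify the vector $U$ near a peak. For fixed $r$, consider the entire function

$$
V(u)=\frac{U(\ell k_r+u)}{\|U(\ell k_r)\|}\,e^{u\cdot u/2-i\mathbf c_r\cdot u}=\sum_{\alpha\in\mathbb N^d}V_\alpha u^\alpha,\qquad V_0=\mathbf v_r.
$$

By (10) and (18), $\|V\|\to1$ locally uniformly, in probability. Parseval's identity on the torus $|u_1|=\dots=|u_d|=2R$ gives

$$
\sum_{\alpha\ne0}\|V_\alpha\|^2(2R)^{2|\alpha|}=o_P(1).
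$$

By the Cauchy–Schwarz inequality, $\sup_{|u|\le R}\|V(u)-\mathbf v_r\|=o_P(1)$. Using (9), uniformly for real $|x|\le R$,

$$
\frac{\hat H(k_r+x/\ell)}{\sqrt{a_C}}=\sqrt{\frac{w_r}2}\,(4\pi\ell^2)^{d/4}\Big(\mathbf v_r\,e^{-|x|^2/2+i\mathbf c_r\cdot x}+o_P(1)\Big). \tag{21}
$$

By Poisson summation, $x\mapsto\hat g_{k,\mathbf c}(k+x/\ell)$ is the $2\pi\ell$-periodization of $(4\pi\ell^2)^{d/4}e^{-|x|^2/2+i\mathbf c\cdot x}$. So the main term of (21) and its conjugate at $-k_r$ match the Fourier transform of $\sqrt{2w_r}\,\mathrm{Re}(\mathbf v_rg_{k_r,\mathbf c_r})$.

**Step 2.** We bound the rest of the spectrum. From here on, $X_I$ is the supremum over real points only, which is the case $A=0$ of Lemma 6. Let $\mathcal R_{J,R}$ be the sum of $e^{X_I}$ over the cubes that meet $\ell\mathbb H$ and are contained in none of the balls $|x-\ell k_r|\le R$, $r\le J$.

The cubes that meet the corridor contribute $o_P(1)$, by (16). By (15), the other cubes with $X_I<-h$ contribute at most $Ke^{-(1-\gamma_C)h}$ in expectation, with $K$ independent of $h$. Each remaining cube lies in a block with $h_B\ge-h$. By Lemma 8 there are $O_P(1)$ such blocks, and the cube is within $O_P(1)$ of $x_B$. Taking $h$ large, we obtain for every $\varepsilon>0$

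$$
\lim_{J,R\to\infty}\limsup_{C\to\infty}\mathbf P(\mathcal R_{J,R}>\varepsilon)=0. \tag{22}
$$

**Step 3.** By Plancherel's theorem and (9),

$$
\|H\|_2^2/a_C=\kappa^{-1/\gamma}\pi^{-d/2}\int_{\ell\mathbb H}e^{X(x)}\,dx.
$$

Consider the $2J$ balls of radius $R/\ell$ around $\pm k_r$, which are disjoint for large $C$. Outside them, $H/\sqrt{a_C}$ has energy at most $K\mathcal R_{J,R}$. Inside them, it is described by (21). For fixed $J$, the energy of each Gabor term outside its own two balls vanishes as $C\to\infty$ and then $R\to\infty$.

Together with (22), this proves (6). It also shows that $\|H\|_2^2/a_C-\sum_{r\le J}w_r$ tends to zero in probability, as $C\to\infty$ and then $J\to\infty$. Since $\sum_rw_r^*<\infty$ almost surely, the last claim follows. ∎

**Proof of Proposition 2.** By (5), $(2\pi\ell/N)^d\sum_{k:\,\ell k\in I}|\hat{\mathbf x}^\mu(k)|^2\le K$ for every unit cube $I$. The summand in (7) is even in $k$. Hence, by the Cauchy–Schwarz inequality and (9), the frequencies outside the $2J$ balls above contribute at most $K\mathcal R_{J,R}$ to each entry of $\mathcal K$.

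Let $\chi_R:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ on $|x|\le R$, and supported in $|x|\le R+1$. By (21) and (5),

$$
\mathcal K=\Big(\pi^{-d/2}\int\chi_R(x)e^{-|x|^2}dx\Big)\sum_{r\le J}w_r\,\Omega(k_r)+O(\mathcal R_{J,R})+o_P(1).
$$

Proposition 1 and (22) now give $\mathcal K\to\mathcal K^*$ in law. Therefore

$$
\mathbf Ee^{i\bar{\mathbf s}^\top\mathbf S}=\mathbf Ee^{-\bar{\mathbf s}^\top\mathcal K\bar{\mathbf s}/2}\to\mathbf Ee^{-\bar{\mathbf s}^\top\mathcal K^*\bar{\mathbf s}/2}.
$$

Formula (8) follows from the Laplace functional of the Poisson process, the evenness of $\Omega$, and the identity $\int_0^\infty(1-e^{-wq})\gamma w^{-1-\gamma}dw=\Gamma(1-\gamma)q^\gamma$. ∎

**Proof of Proposition 3.** Given $\mathcal K$, the labels have density proportional to $e^{-\Phi_\beta(\mathcal K)/2}$, with a constant that depends only on $\beta$ and $P$. Given $\mathcal K$ and the labels, $S^0$ has law $\mathcal N_{\mathcal K}$. The posterior predictive at finite $C$ is therefore the stated mixture with $\mathcal K$ in place of $\mathcal K^*$.

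On positive semidefinite matrices, $e^{-\Phi_\beta/2}$ is continuous with values in $(0,1]$, and $\Sigma\mapsto\mathcal N_\Sigma$ is weakly continuous. The claim follows from Proposition 2. ∎
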